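# Shortened line searches accelerate zigzagging steepest descent on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been observed since the 1950s that steepest descent becomes much faster when the exact step is multiplied by a fixed number $\theta<1$. We prove this for convex quadratics, in exact arithmetic, once the iterates have entered the classical zigzag. Let the Hessian be $H+tI$, where $H\neq0$ is any fixed singular positive semidefinite matrix, and let its condition number $\kappa$ tend to infinity. Draw the initial gradient from a fixed density, take a suitable number of exact steps, negligible in the total count, and shorten all later steps. With probability tending to one, the error is reduced by the factor $e^{-\ell}$ in
$$(1+o(1))\,\frac{\sqrt\kappa\,\ell}{2(1-\sqrt{1-\theta})}$$
iterations, provided $\ell\to\infty$ and $\ell\le\kappa^\gamma$ for some $\gamma<1/2$. Exact steps alone need order $\kappa\ell$ iterations. The constant tends to that of the Chebyshev method as $\theta\to1$. For most starts exponentially close to the plane of the zigzag, no exact steps are needed, and the result is uniform in the dimension and the spectrum. The case $\theta=1/2$ covers Polyak's step size under the same restrictions. Some bound on $\ell$ is necessary: in dimension two, the asymptotic decay exponent is below $3/\kappa$ on one unbounded open set of condition numbers and at least of order $1/\log\kappa$ on another.

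**Key words.** line search, steepest descent, underrelaxation, acceleration, Polyak step size, Boole transformation, transfer operator

**AMS subject classifications.** 65K05, 65F10, 90C20, 37E10, 37C30

## 1. Introduction

Let $f$ be a cost function, and let $x_{k+1/2}$ be obtained from $x_k$ by an exact line search along the negative gradient. Absil and Gallivan [1] call a method *accelerated* if its next iterate satisfies
$$f(x_k)-f(x_{k+1})\ge c\,\bigl(f(x_k)-f(x_{k+1/2})\bigr)\tag{1}$$
for a fixed $c>0$, and they prove that global convergence survives. They note that $c<1$ is not acceleration in the everyday sense, and their applications all have $c=1$. We ask whether the loss permitted by $c<1$ can itself produce acceleration, replacing the condition number $\kappa$ by $\sqrt\kappa$ in the iteration count.

The simplest way to incur such a loss is to multiply the exact step by a constant $\theta\in(0,1)$. The benefit of doing so was reported by Stein [20] and Booth [4]. Pronzato, Wynn, and Zhigljavsky [16] found numerically that the normalized gradients behave chaotically and that the rate improves greatly; see also van den Doel and Ascher [7]. Raydan and Svaiter [19] proved convergence for variable relaxation factors and proposed choosing them at random; see [5] for recent work in this direction. The bounds known to us for a fixed factor, such as those of [12], are of order $\kappa$. A bound valid for every start cannot do better, because the shortened method has slow zigzags of its own (section 7).

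We prove a $\sqrt\kappa$ law for a fixed $\theta$ and determine its constant. It holds for most starts exponentially close to the plane of the two extreme eigenvectors (Theorem 5.1). Exact steepest descent drives the gradient to this plane [2], and we deduce the law for random starts after a negligible phase of exact steps (Theorem 6.2). In these regimes, a method satisfying (1) with equality attains the fraction $1-(1-c)^{1/4}$ of the Chebyshev exponent $2/\sqrt\kappa$, in the limit of large $\kappa$. For $c=0.9999$ this fraction is $0.9$.

The mechanism is as follows. At $\kappa=\infty$, the slope of the gradient in the plane evolves by $u\mapsto(1-\theta)u-\theta/u$. This generalized Boole transformation is expanding in the angle and preserves the uniform distribution of directions. The inverse step sizes therefore follow an arcsine law. Sampling from an arcsine law fitted to known spectral bounds gives the Chebyshev rate [18, 9, 3]; here a deterministic line search generates such a law by itself. The difficulty is that for finite $\kappa$ the map has critical points, located exactly where the method makes its progress.

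The iteration is defined in section 2. Sections 3 and 4 study the planar map. Section 5 treats starts near the plane and section 6 treats random starts. Section 7 shows that the law cannot hold for all tolerances. Applications and concluding remarks follow in sections 8 and 9.

## 2. Shortened steepest descent

**2.1. Definition.** Let $f(x)=\frac12x^TAx-b^Tx$, with $A$ symmetric positive definite of condition number $\kappa$, and let $x_*$ be the minimizer.

> **Algorithm 1.** Shortened steepest descent
>
> **Require:** $\theta\in(0,1)$; an integer $m\ge0$. **Input:** $x_0$.
>
> **for** $k=0,1,2,\dots$ **do**
> 1. Set $g_k=Ax_k-b$ and $\mu_k=g_k^TAg_k/g_k^Tg_k$.
> 2. Set $\theta_k=1$ if $k<m$, and $\theta_k=\theta$ otherwise.
> 3. Set $x_{k+1}=x_k-(\theta_k/\mu_k)g_k$.

Condition (1) holds with $c=\theta(2-\theta)$, and
$$g_{k+1}=(I-\theta_kA/\mu_k)\,g_k.\tag{2}$$
The error $E_k=\|x_k-x_*\|_A=(g_k^TA^{-1}g_k)^{1/2}$ is nonincreasing. We compare
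$$T(\ell)=\min\{k:E_k\le e^{-\ell}E_0\}\qquad\text{with}\qquad N_*=\frac{\sqrt\kappa\,\ell}{2(1-\sqrt{1-\theta})}.$$

**2.2. Conventions.** We scale $A$ so that its extreme eigenvalues are $a=1/\kappa$ and $1$, with unit eigenvectors $e_1$ and $e_n$. We fix $\theta\in(0,1)$ and $\gamma\in(0,\frac12)$, and put $\varepsilon=1-\theta$. Choose $\eta\in(\gamma,\frac12)$, then $\beta\in(0,\frac12)$ with $2\beta^2>\eta$, and set
$$\nu=\tfrac16\min\{\eta-\gamma,\ 2\beta^2-\eta,\ 1-2\beta\},\qquad\omega=a^{6\nu},\qquad\sigma=a^\beta.$$
Then
$$\sqrt a\le a^{\eta}\le a^{\eta-\gamma}\le\omega,\qquad\sigma^{2\beta}a^{-\eta}\le\omega,\qquad a/\sigma^2\le\omega.\tag{3}$$
Throughout, $a$ is sufficiently small. Except in section 6, the letter $C$ and the constants in $O(\cdot)$ depend only on $\theta$ and $\gamma$. So does $\varrho\in(0,1)$. These constants may increase from line to line.

## 3. Preliminaries on the planar map

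Let $\mathbb T=\mathbb R/\pi\mathbb Z$, with Lebesgue measure normalized to one. We write $|\varphi|$ for the distance from $\varphi$ to $0$, and $d(\varphi)$ for the distance to $\pi/2$. For $g=\cos\varphi\,e_1+\sin\varphi\,e_n$, the Rayleigh quotient is $\mu(\varphi)=a\cos^2\varphi+\sin^2\varphi$. A shortened step replaces $\varphi$ by $R(\varphi)=\arg\Gamma(\varphi)$, where
$$\Gamma=(\mu-\theta a)\cos\varphi+i(\mu-\theta)\sin\varphi=X\sin\varphi+aY,$$
$$X=e^{i\varphi}\sin\varphi-i\theta,\qquad Y=e^{i\varphi}\cos^2\varphi-\theta\cos\varphi.$$
Neither $\Gamma$ nor $X$ vanishes, so $R$ and $B=\arg X$ are smooth maps of $\mathbb T$. Both fix $\pi/2$, and $B(0)=\pi/2$. In the coordinate $u=\tan\varphi$,
$$R:\ u\mapsto\frac{u(\varepsilon u^2-\theta+a)}{(1-\theta a)u^2+\varepsilon a},\qquad B:\ u\mapsto\varepsilon u-\frac\theta u.\tag{4}$$

The second map sends the upper half-plane to itself and fixes $i$. It therefore preserves the Cauchy law, which is Lebesgue measure in $\varphi$. Also,
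$$B'(\varphi)=\frac{\theta\cos^2\varphi+\varepsilon\sin^2\varphi}{\theta^2\cos^2\varphi+\varepsilon^2\sin^2\varphi}\ge\min\{1/\theta,1/\varepsilon\}>1.$$
Smooth expanding circle maps are exact [11]. Hence the transfer operator $L_0$ of $B$ satisfies $L_0^kF\to\int F$ in $L^1$ for every $F\in L^1(\mathbb T)$.

We shall discard orbits that visit the small open set
$$\mathcal U=\{|\varphi|<a^{1/2+\eta}\}\cup\{\,\bigl||\varphi|-\sqrt{\varepsilon a}\bigr|<a^{1/2+\eta}\}.$$

**Lemma 3.1.** *For $\varphi\notin\mathcal U$,*
$$|(R-B)^{(j)}(\varphi)|\le Ca|\varphi|^{-1-j},\qquad j=0,1,2,\tag{5}$$
$$|R'(\varphi)|\ge C^{-1}a^\eta(1+a/|\varphi|^2),\qquad d(R(\varphi))\le C|\varphi|(1+a/|\varphi|^2).\tag{6}$$
*For every $\varphi$,*
$$|\tan R(\varphi)|\le\max\{|\tan\varphi|,\ \varepsilon^{-2}a^{-1/2}\}.\tag{7}$$

*Proof.* We have $R-B=\operatorname{Im}\log(1+aQ/\sin\varphi)$, where $Q=Y/X$ is smooth and $Q(0)=i\varepsilon/\theta$. Outside $\mathcal U$, the quantity $a/|\varphi|\le a^{1/2-\eta}$ is small. This gives (5) and the second part of (6).

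For a large constant $M$, (5) gives $R'\ge1$ on $|\varphi|\ge M\sqrt a$. On the rest of $\mathbb T\setminus\mathcal U$,
$$\theta R'(\varphi)=1-\frac{\varepsilon a}{|\varphi|^2}\bigl(1+O(|\varphi|+a/|\varphi|)\bigr)+O(a).$$
If $|\varphi|\le\frac12\sqrt{\varepsilon a}$, the second term dominates. Otherwise the errors are $O(\sqrt a)$, while $|1-\varepsilon a/|\varphi|^2|\ge a^\eta/C$. This proves (6).

A step multiplies $u$ by $(\mu-\theta)/(\mu-\theta a)$, which lies in $[0,1]$ if $\mu\ge\theta$. If $\mu<\theta$, then $\cos^2\varphi>\varepsilon$ and $\mu\ge2\sqrt a\,|u|\cos^2\varphi$. The new slope then has modulus at most $\theta|u|/(\varepsilon\mu)\le\varepsilon^{-2}a^{-1/2}$. ∎

## 4. Statistics of planar orbits

Let $w=1/|R'|$ outside $\mathcal U$ and $w=0$ on $\mathcal U$. The operator
$$LF(\varphi')=\sum_{R(\varphi)=\varphi'}w(\varphi)F(\varphi)$$
deletes the mass in $\mathcal U$ and transports the rest by $R$. It does not increase the $L^1$ norm.

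We follow the perturbation scheme of Keller and Liverani [10], which rests on an inequality of Lasota–Yorke type. Since $R$ is not expanding outside $\mathcal U$, we weight the variation so as to discount the region into which the critical points are mapped. Put
$$W=\min\{1,d/r\}^{2\beta},\qquad V(F)=\int_{\mathbb T\setminus\{\pi/2\}}W\,|dF|,\qquad\|F\|=\|F\|_1+V(F),$$
where $r\in(0,\pi/4)$ is a constant chosen below. Integrating $dF$ from the arc $\{W=1\}$ gives
$$|F|\le C\|F\|/W.\tag{8}$$
Since $1/W$ is integrable, Helly's theorem shows that the unit ball of $\|\cdot\|$ is relatively compact in $L^1$.

**Lemma 4.1.** *We have*
$$(W\circ R)\,w\le\varrho W,\qquad\|L^kF\|\le\varrho^k\|F\|+C\|F\|_1,\qquad\|L1-1\|\le C\omega.\tag{9}$$

*Proof.* Let $\mathcal Z=\{|\varphi|\le\sigma\}$, which contains $\mathcal U$. On a shell $\{t/2\le|\varphi|\le t\}\setminus\mathcal U$, (6) gives
$$\sup(W\circ R)\cdot\sup w\le Ct^{2\beta}(1+a/t^2)^{2\beta-1}a^{-\eta}\le Ct^{2\beta}a^{-\eta}.$$
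The function $R'$ is rational in $\tan\varphi$ of bounded degree, so $w$ has a bounded number of intervals of monotonicity. Summing over $t=2^{-j}\sigma$ and using (3), we obtain
$$\sup_{\mathcal Z}\,(W\circ R)w+\int_{\mathcal Z}(W\circ R)\,|dw|\le C\omega.\tag{10}$$
Outside $\mathcal Z$, (5) gives
$$|R-B|\le C\omega\sigma,\qquad|R'-B'|\le C\omega,\qquad\int_{\mathbb T\setminus\mathcal Z}|R''-B''|\le C\omega.\tag{11}$$

Where $d\ge r$, the first inequality in (9) follows from (10), (11), and $\min B'>1$. Where $d\le r$, we have $(W\circ R)w\le W(\max R')^{2\beta}/\min R'$, with the extrema taken over that arc. The last factor tends to $\varepsilon^{1-2\beta}<1$ as $r,a\to0$. This fixes $r$.

Next, by change of variables on each branch of $R$,
$$V(LF)\le\int(W\circ R)\,w\,|dF|+\int(W\circ R)\,|F|\,|dw|,$$
where at a jump $|F|$ is read as the larger one-sided limit. The first integral is at most $\varrho V(F)$. By (8) and (10), the part of the second integral over $\mathcal Z$ is at most $C\omega\|F\|$. Outside $\mathcal Z$ we have $|w'|\le C(1+a|\varphi|^{-3})$, which contributes at most $C\|F\|_1+C\omega\|F\|$. Thus $V(LF)\le\varrho V(F)+C\|F\|_1$ after increasing $\varrho$. Iteration gives the second inequality.

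Finally, $\|L1_{\mathcal Z}\|\le C\omega$ by (10). Let $F=L1_{\mathbb T\setminus\mathcal Z}-1$, and recall that $L_01=1$. On $\{d\ge C_1\sigma\}$, with $C_1$ a large constant, $B$ and the restriction of $R$ to $\mathbb T\setminus\mathcal Z$ each have two inverse branches, and
$$F=\sum_{j=1}^2\bigl((R_j^{-1})'-(B_j^{-1})'\bigr).$$
By (11), the supremum and the variation of $F$ there are $O(\omega)$. On the remaining arc they are $O(1)$, while $W\le C\sigma^{2\beta}$ and the arc has length $O(\sigma)$. Hence $\|F\|\le C\omega$. ∎

From now on $1\le\ell\le\kappa^\gamma$ and $N=\lceil2N_*\rceil$. Then $N\le1/a$ and $Na^{1/2+\eta}\le C\omega$.

**Proposition 4.2.** *For $0\le k\le N$,*
$$\Bigl\|L^kF-\int F\Bigr\|\le C(\varrho^k+\omega\sqrt a)\|F\|+C\omega\|F\|_1.\tag{12}$$
*Moreover, $\int L^N1\ge1-C\omega$.*

*Proof.* As $a\to0$, $LF\to L_0F$ in $L^1$ for continuous $F$ supported away from $0$. By density this holds for all $F\in L^1$. Hence, for fixed $j$, $L^j\to L_0^j$ uniformly on the unit ball of $\|\cdot\|$. The convergence $L_0^jF\to\int F$ is also uniform on that ball. By (9),
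$$\|L^{2j}F\|\le C\varrho^j\|F\|+C\|L^jF\|_1.$$
We can therefore fix $j$ so that, for small $a$, $\|L^{2j}F\|\le\frac14\|F\|$ whenever $\int F=0$.

For general $F$, write $L^kF=c_k+F_k$ with $c_k=\int L^kF$. Subtracting the mean at most doubles the norm, $|c_k|\le\|F\|_1$, and $\|L^{2j}1-1\|\le C\omega$. Thus
$$\|F_{k+2j}\|\le\tfrac12\|F_k\|+C\omega\|F\|_1,$$
and so $\|F_k\|\le C\varrho^k\|F\|+C\omega\|F\|_1$. By (8) and (9),
$$|c_k-c_0|\le\sum_{i<k}\int_{\mathcal U}|L^iF|\le Ca^{1/2+\eta}\bigl(\|F\|+k\|F\|_1\bigr).$$
Both assertions follow. ∎

A shortened step multiplies the $e_1$-component of the gradient by $e^{\psi(\varphi)}$, where
$$\psi=\log(1-\theta a/\mu)\in[\log\varepsilon,0].$$
The classical formula $\int\log(p\cos^2\varphi+q\sin^2\varphi)=2\log\frac{\sqrt p+\sqrt q}2$ gives
$$\int\psi=2\log\frac{\sqrt{\varepsilon a}+\sqrt{1-\theta a}}{\sqrt a+1}=-2(1-\sqrt\varepsilon)\sqrt a+O(a).\tag{13}$$
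This is the origin of the constant in $N_*$.

**Proposition 4.3.** *Let $\delta\in(0,1)$ and $k_\pm=\lfloor(1\pm\delta)N_*\rfloor$. If $\ell\le\kappa^\gamma$ is large enough in terms of $\delta,\theta,\gamma$, there is a set $\mathcal G\subset\mathbb T$ of measure at least $1-\delta/2$ such that every orbit $\varphi_k=R^k(\varphi_0)$ with $\varphi_0\in\mathcal G$ has the following properties.*

(a) *For $0\le j\le k\le N$, $|\tan\varphi_k|\le Ca^{-1/2}$ and $\prod_{i=j}^{k-1}|R'(\varphi_i)|\ge\sqrt a/C$.*

(b) *For both signs, $\bigl|\sum_{i<k_\pm}\psi(\varphi_i)+(1\pm\delta)\ell\bigr|\le\delta\ell/2$.*

(c) *For all $k\le N$ and all $\lambda\in[0,1]$,*
$$\prod_{i<k}\frac{|\mu(\varphi_i)-\theta\lambda|+a}{|\Gamma(\varphi_i)|}\le\Lambda:=\exp(CN\omega^{1/5}\log\kappa).$$

*Proof.* Let $\varphi_0$ be uniformly distributed, and let $G_i$ be the event that $\varphi_0,\dots,\varphi_{i-1}\notin\mathcal U$. Except with probability $O(\omega)$, $G_N$ occurs and $|\tan\varphi_0|\le a^{-1/2}$. Then (7) bounds $|\tan\varphi_k|$, so $W(\varphi_k)\ge\sqrt a/C$. By the first inequality in (9), the product in (a) is at least $W(\varphi_k)/W(\varphi_j)$. This proves (a).

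Let $\chi$ have supremum norm and total variation at most $C$. Put $M=\sqrt a+\int|\chi|/W$ and $\xi_i=\chi(\varphi_i)1_{G_i}$. For $i\le j$,
$$\mathbb E\xi_i=\int\chi\,L^i1,\qquad\mathbb E\xi_i\xi_j=\int\chi\,L^{j-i}(\chi L^i1).$$
By (8) and (9), $\|\chi L^i1\|\le C$ and $\|\chi L^i1\|_1\le CM$. Using (12), (8), and $M\le C$, we get
$$\mathbb E\xi_i=\int\chi+O\bigl(M(\varrho^i+\omega)\bigr),\qquad\mathbb E\xi_i\xi_j=\Bigl(\int\chi\Bigr)^2+O\bigl(M(\varrho^i+\varrho^{j-i})+\omega M^2\bigr).$$
Summation yields
$$\mathbb E\Bigl(\sum_{i<k}\xi_i-k\int\chi\Bigr)^2\le C(kM+\omega k^2M^2),\qquad k\le N.\tag{14}$$

For $\chi=\psi$ we have $|\psi|\le Ca/(a+|\varphi|^2)$, so $M\le C\sqrt a$. By (13), (14), and Chebyshev's inequality, (b) fails on $G_N$ with probability at most $C\delta^{-2}(\ell^{-1}+\omega)$.

For the indicator of an arc, the right side of (14) is at most $C\omega N^2$. Let $J=\lceil\omega^{-1/5}\rceil$. Apply Chebyshev's inequality, with threshold $N/J$, to the $J$ arcs $[0,\pi j/J)$ at the $J$ times $\lfloor Nj'/J\rfloor$. The total failure probability is at most $C\omega J^4\le C\omega^{1/5}$. Otherwise, on $G_N$, interpolation between the grid points gives
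$$\bigl|\#\{i<k:\varphi_i\in I\}-k|I|\bigr|\le CN\omega^{1/5}$$
for all arcs $I$ and all $k\le N$. Integration by parts (Koksma's inequality) then shows that every $\chi$ of bounded variation satisfies
$$\sum_{i<k}\chi(\varphi_i)\le k\int\chi+CN\omega^{1/5}\operatorname{Var}\chi.\tag{15}$$

Take $\chi=\log(|\mu-\theta\lambda|+a)-\log|\Gamma|$. Both terms have boundedly many intervals of monotonicity, and $a/C\le|\Gamma|\le C$. Hence $\operatorname{Var}\chi\le C\log\kappa$. The highest Fourier mode of $\Gamma$ is $-\frac{1-a}4e^{3i\varphi}$, so Jensen's formula gives $\int\log|\Gamma|\ge\log\frac{1-a}4$. For $t\in[0,1]$ we have $\int\log|\sin^2\varphi-t|=\log\frac14$ and $\int|\sin^2\varphi-t|^{-1/4}\le C$. Since $|\mu-\sin^2\varphi|\le a$ and $\log(1+x)\le4x^{1/4}$, it follows that $\int\chi\le Ca^{1/4}\le C\omega^{1/5}$. Now (15) gives (c). ∎

## 5. Convergence near the plane

We return to arbitrary dimension. Nearby planar orbits separate exponentially, so an orbit starting near the plane need not stay close to the planar orbit with the same initial angle. Instead, we adjust the initial angle and show that the adjustment almost preserves measure.

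**Theorem 5.1.** *For every $\delta\in(0,1)$ there is $\ell_0=\ell_0(\delta,\theta,\gamma)$ with the following property. Let $A$ be symmetric positive definite, of any size, and let $\ell_0\le\ell\le\kappa^\gamma$. Let $I$ be an interval of length at most $\pi$, and let*
$$g_0(s)=\cos s\,e_1+\sin s\,e_n+z(s),\qquad s\in I,$$
*where $z$ is smooth, orthogonal to $e_1$ and $e_n$, and*
$$|z(s)|+|z'(s)|\le\zeta:=\exp(-\kappa^{1/2-\nu}\ell).$$
*Then Algorithm 1 with $m=0$ satisfies $|T(\ell)/N_*-1|\le\delta$ for all $s\in I$ outside a set of Lebesgue measure at most $\pi\delta$.*

*Proof.* Replace $z$ by $\tau z$, where $\tau\in[0,1]$. Up to a positive factor, write $g_k=\cos\Phi_k\,e_1+\sin\Phi_k\,e_n+z_k$, with $\Phi_k$ and $z_k$ depending on $(s,\tau)$. By (2),
$$\mu_k=\frac{\mu(\Phi_k)+z_k^TAz_k}{1+|z_k|^2},\qquad D_ke^{i\Phi_{k+1}}=(\mu_k-\theta a)\cos\Phi_k+i(\mu_k-\theta)\sin\Phi_k,$$
with $D_k>0$, and
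$$z_k=\Bigl(\prod_{i<k}\frac{\mu_iI-\theta A}{D_i}\Bigr)\tau z(s).\tag{16}$$
For small $|z_k|$ we have $D_k\ge a/C$. The first two derivatives of $\Phi_{k+1}$ with respect to $(\Phi_k,z_k)$ are then $O(a^{-2})$.

Fix $s_0\in I$, at distance more than $a$ from the endpoints, whose class belongs to $\mathcal G$. Let $\varphi_k$ be its planar orbit. Define the *tube* to be the set of $(s,\tau)$ with $|\Phi_k-\varphi_k|<a^{10}$ for all $k\le N$. Since $\omega^{1/5}=\kappa^{-6\nu/5}$, the product $\Lambda\zeta$ is smaller than any fixed power of $a$ when $a$ is small.

*Estimates in the tube.* We claim that $|z_k|\le2\Lambda\zeta$. If this holds before time $k$, then for $i<k$ the numbers $\mu_i$ and $D_i$ are within $O(a^{10})$ of $\mu(\varphi_i)$ and $|\Gamma(\varphi_i)|$. The claim at time $k$ follows from (16), Proposition 4.3(c), and $N\le1/a$.

Let a dot denote differentiation in any direction $(\dot s,\dot\tau)$. Omitting one numerator in (16) costs at most a factor $1/a$ in the bound from (c). Therefore
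$$|\dot z_k|\le\frac{C\Lambda\zeta}a\Bigl(|\dot s|+|\dot\tau|+\sum_{i<k}\bigl(|\dot\Phi_i|+|\dot z_i|\bigr)\Bigr).$$
As $\dot s=\dot\Phi_0$, induction gives $|\dot z_k|\le a^{30}(|\dot\tau|+\max_{i\le k}|\dot\Phi_i|)$. Using $|R'(\varphi_k)|\ge\sqrt a/C$, we obtain
$$\dot\Phi_{k+1}=r_k\dot\Phi_k+\epsilon_k,\qquad r_k=R'(\varphi_k)(1+O(a^3)),\qquad|\epsilon_k|\le a^{20}\Bigl(|\dot\tau|+\max_{i\le k}|\dot\Phi_i|\Bigr).\tag{17}$$

First take $(\dot s,\dot\tau)=(1,0)$. By induction, $\dot\Phi_{k+1}/(R'(\varphi_k)\dot\Phi_k)$ is within $a^2$ of $1$. Indeed, the induction hypothesis and Proposition 4.3(a) give $\max_{i\le k}|\dot\Phi_i|\le Ca^{-1/2}|\dot\Phi_k|$, so $\epsilon_k$ is negligible in (17). Thus, throughout the tube,
$$\partial_s\Phi_N=(1+O(a))\,(R^N)'(s_0)\ne0.\tag{18}$$

*Adjusting the angle.* Consider the differential equation
$$ds/d\tau=-\partial_\tau\Phi_N/\partial_s\Phi_N,\qquad s(0)=s_0.$$
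Its right side does not depend on $s_0$ and is smooth on a neighborhood of the tube. Along the solution, $\dot\tau=1$ and $\dot\Phi_N=0$. Solving (17) backward gives
$$\dot\Phi_j=-\sum_{k=j}^{N-1}\frac{\epsilon_k}{r_j\cdots r_k}.$$
By (a), $\max_j|\dot\Phi_j|\le CNa^{-1/2}a^{20}(1+\max_j|\dot\Phi_j|)$, so this maximum is less than $a^{10}/2$. The solution therefore stays in the tube up to $\tau=1$.

The flow map $\Psi:s(0)\mapsto s(1)$ is injective and smooth on an open set containing all admissible $s_0$. It satisfies $\Phi_N(\Psi(s),1)=R^N(s)$ in $\mathbb T$, so $\Psi'(s_0)=1+O(a)$ by (18). The points $\Psi(s_0)$ thus fill $I$ up to a set of measure $\pi\delta/2+O(a)$.

*The error.* At $(\Psi(s_0),1)$, property (a) and the bound on $z_k$ give $1\le aE_k^2/(e_1^Tg_k)^2\le C$. Hence, for $k\le N$,
$$\log\frac{E_k}{E_0}=\sum_{i<k}\log(1-\theta a/\mu_i)+O(1)=\sum_{i<k}\psi(\varphi_i)+O(1).$$
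For large $\ell$, property (b) now gives $k_-<T(\ell)\le k_+$. ∎

## 6. Convergence from a random start

Let $H\ne0$ be singular and positive semidefinite. After scaling, $\|H\|_2=1$ and the matrices $H+tI$ become $A=aI+(1-a)H$. The iteration depends only on the norms of the projections of $g_0$ onto the eigenspaces, and these norms have a joint density if $g_0$ has a density. We may therefore assume that
$$H=\operatorname{diag}(h_1,\dots,h_n),\qquad0=h_1<\dots<h_n=1.$$
In this section constants may also depend on $H$ and, locally uniformly, on the starting direction.

Represent the direction of a gradient $g$ by the coordinates $y_j=e_j^Tg/e_1^Tg$, $2\le j\le n$. Put
$$p_j=(e_j^Tg)^2/|g|^2,\qquad\bar h=\sum_jp_jh_j,\qquad v=\sum_jp_j(h_j-\bar h)^2.$$
An exact step acts by the map
$$S:\ y_j\mapsto(1-h_j/\bar h)\,y_j,$$
which does not depend on $a$. In the coordinates $\log|y_j|$, its Jacobian is a rank-one perturbation of the identity, with determinant
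$$1+\sum_{j\ge2}\frac{h_j}{\bar h(\bar h-h_j)}\,2p_j(h_j-\bar h)=-1.$$
So $S$ is a local diffeomorphism wherever $y$ and $S(y)$ have no zero coordinate. Preimages of null sets are therefore null, and the set $\Omega$ of points whose orbit never has a zero coordinate has full measure.

Akaike's theorem [2] states that, if $p_1p_n>0$ initially, then the weights $p_j$ with $1<j<n$ tend to zero, while $p_1$ and $p_n$ have positive limits along the even iterates. Since $S^2$ preserves the sign of $y_n$, it follows that $S^{2k}(y)\to(0,\dots,0,u)$ for some $u\ne0$. We need a differentiable version. The stability condition in its proof appears in [17].

**Lemma 6.1.** *Every $y\in\Omega$ has a neighborhood on which $S^{2k}$ converges geometrically in $C^1$ to a map $(0,\dots,0,\Pi)$ with $d\Pi\ne0$.*

*Proof.* Let $q=\sum_{1<j<n}y_j^2$. On the axis $q=0$, the map $S$ sends $y_n$ to $-1/y_n$ and $\bar h$ to $1-\bar h$, and $v=\bar h(1-\bar h)$. Near the limit point, $S^2$ therefore multiplies $y_j$ by
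$$1-h_j(1-h_j)/v+O(q).\tag{19}$$

Let $b_1,b_2$ be the first two off-diagonal Lanczos coefficients of $H$ started from a unit gradient $g$. The next gradient is proportional to the second Lanczos vector. Hence $v=b_1^2$ is replaced by $b_1^2+b_2^2$. Also, $b_1^2b_2^2=\sum_jp_jP(h_j)^2$ for a monic quadratic $P$. Such a polynomial cannot be small at all three points $0,h_j,1$, and $p_1,p_n$ are bounded below along the orbit. Thus $v_{k+1}-v_k\ge q_k/C$. It follows that $v_k$ increases to a limit $v_\infty$ and that $\sum_kq_k<\infty$.

Suppose $h_j(1-h_j)\ge2v_\infty$ for some $1<j<n$. Then the multipliers (19) are nonzero and have modulus at least $1-Cq_{2k}$. So $y_j$ does not tend to zero, a contradiction. Hence, at the limit point, all multipliers with $1<j<n$ have modulus less than one.

On a small complex neighborhood of that point, the rational map $S^2$ contracts these coordinates and changes $y_n$ by $O(\sum_{1<j<n}|y_j|^2)$. On a smaller neighborhood its iterates converge uniformly and geometrically, and so do their derivatives by Cauchy's estimates. The limit map is the identity on the axis, so its differential is nonzero nearby. Composing with the local diffeomorphism $S^{2k_0}$, for a large $k_0$, completes the proof. ∎

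We can now prove the main result.

**Theorem 6.2.** *Fix $\theta\in(0,1)$, $\gamma\in(0,\frac12)$, and a singular positive semidefinite matrix $H\ne0$. Let $A=H+tI$ with $t\downarrow0$, and let $g_0$ have a density independent of $t$. Let $\ell$ and the even integer $m$ depend on $t$ in such a way that*
$$\ell\to\infty,\qquad\ell\le\kappa^\gamma,\qquad m/(\kappa^{1/2-\nu}\ell)\to\infty,\qquad m/\kappa\to0.$$
*Then Algorithm 1 satisfies $(T(\ell)-m)/N_*\to1$ in probability. In particular, for $m=2\lceil\kappa^{(1-\nu)/2}\ell\rceil$,*
$$\frac{T(\ell)}{\sqrt\kappa\,\ell}\to\frac1{2(1-\sqrt{1-\theta})}\quad\text{in probability}.$$
*If $H$ has only two distinct eigenvalues, this also holds with $m=0$. In contrast, if all steps are exact, then $\liminf T(\ell)/(\kappa\ell)>0$ almost surely.*

*Proof.* By Lemma 6.1, $\Omega$ is covered by countably many compact boxes on which $S^{2k}$ converges geometrically in $C^1$ and some partial derivative of $\Pi$ is bounded away from zero. It suffices to show that, in each box, the set of bad starts has Lebesgue measure tending to zero.

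On a sufficiently small box, $\bar h$ is bounded below along all exact orbits. Also $E_0\le C|e_1^Tg_0|/\sqrt a$, while $E_k\ge|e_1^Tg_k|/\sqrt a$ always holds. After $k$ exact steps, therefore,
$$E_k\ge C^{-1}(1-Ca)^kE_0.$$
This proves the last assertion. Since $ma\to0$, it also gives $E_0/C\le E_m\le E_0$.

Foliate the box by segments in the direction of the chosen partial derivative. For large $m$, the image of each segment under $S^m$ is a curve as in Theorem 5.1, with $s=\arctan y_n$ and
$$|z|+|z'|\le Ce^{-m/C}\le\exp(-\kappa^{1/2-\nu}\ell).$$
The derivative of $s$ along the segment is bounded away from zero, uniformly in $m$ and in the segment. The number $T(\ell)-m$ lies between the times that the shortened iteration started at $g_m$ needs to reach the levels $\ell-C$ and $\ell$. Apply Theorem 5.1 at both levels, with $\delta$ arbitrarily small, and use Fubini's theorem.

With two distinct eigenvalues we have $z=0$, and Theorem 5.1 applies directly. ∎

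## 7. The asymptotic rate

The preceding results allow tolerances as small as $\exp(-\kappa^\gamma)$. We now show that the law can fail in either direction if $\kappa$ is fixed and $\ell\to\infty$.

**Theorem 7.1.** *Let $n=2$, $m=0$, and $\theta\in(0,1)$. There are unbounded open sets $\mathcal K_s,\mathcal K_f\subset(1,\infty)$ such that, for each $\kappa$ in the indicated set and almost every $x_0$,*
$$\lim_{k\to\infty}\frac{\log E_k}k>-\frac3\kappa\quad(\kappa\in\mathcal K_s),\qquad\lim_{k\to\infty}\frac{\log E_k}k<-\frac1{C\log\kappa}\quad(\kappa\in\mathcal K_f).$$

*Proof.* We use the coordinate $u$, in which $R$ is the odd rational map (4). Its four critical points solve
$$\varepsilon(1-\theta a)u^4+\bigl(3\varepsilon^2a+(\theta-a)(1-\theta a)\bigr)u^2-\varepsilon a(\theta-a)=0.$$
Two are real, $\pm u_c$ with $u_c\sim\sqrt{\varepsilon a}$, and the other two tend to $\pm i\sqrt{\theta/\varepsilon}$ as $a\to0$.

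Let $u_z=\sqrt{(\theta-a)/\varepsilon}$. On $[u_c,u_z]$, the map $|R|$ decreases from a value $U(a)\asymp a^{-1/2}$ to $0$; call its inverse $G_a$. On $[u_z,\infty)$ it increases from $0$ to $\infty$; call its inverse $F_a$. We have $F_a(x)\ge(1-\theta a)x/\varepsilon$.

Fix a small $a_1$. There is $j\le C\log(1/a_1)$ with $F_{a_1}^j(0)>U(a_1)$. As $a\to0$, $F_a^j(u_z)$ stays bounded, so $F_{a_2}^j(u_z)<U(a_2)$ for some $a_2<a_1$. By the intermediate value theorem, for every continuous function $x(a)\in[0,u_z]$, the equation
$$U(a)=F_a^j(x(a))\tag{20}$$
has a solution in $[a_2,a_1]$.

For $x=u_c$, equation (20) makes $u_c$ periodic under $|R|$, with period $j+1\le C\log\kappa$. Since $\psi\le0$ and $\psi(u_c)\le-1/C$, the mean of $\psi$ over this cycle is less than $-1/(C\log\kappa)$.

For the slow case, note that $G_a$ maps $[0,u_z]$ into $[1/C,u_z]$. By (5), it is a uniform contraction in the angle. Its fixed point $u_*$ is a zigzag, $R(u_*)=-u_*$, at which $\mu=\theta(1+a)/2$ and $\psi=\log\frac{1-a}{1+a}$. For $x=G_a^l(u_c)$, equation (20) gives a cycle through $u_c$ on which the mean of $\psi$ is
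$$\log\frac{1-a}{1+a}+O(j/l).$$
Because $a\ge a_2$, this exceeds $-3a$ for large $l$.

In both cases $\pm u_c$ lie on superattracting cycles of $R$. For $a$ in an open interval around the value found, these cycles persist, still attract $\pm u_c$, and satisfy the same strict inequality.

It remains to show that they attract almost every real point. By the Schwarz lemma, the fixed points $\pm i$ of $B$ attract the open half-planes. For small $a$, the nonreal critical points of $R$ are therefore attracted to its fixed points $\pm i$. If all critical orbits of a rational map converge to attracting cycles, then the map is expanding on its Julia set, and every point outside that set converges to one of those cycles [14, Theorems 8.6 and 19.1]. The real part of the Julia set is thus a compact, forward invariant, expanding proper subset of the circle. Such a set has measure zero for a $C^2$ map [13, section III.2].

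Along an orbit attracted to one of the real cycles, $E_k/|e_1^Tg_k|$ is bounded above and below. So $k^{-1}\log E_k$ tends to the mean of $\psi$ over the cycle. Since $a_1$ is arbitrarily small, the theorem follows. ∎

## 8. Applications

Our results concern the recurrence (2), so they apply to any method that obeys it after a change of variable.

**8.1. Polyak's step size.** Polyak's rule [15] is $x_{k+1}=x_k-\alpha_kg_k$ with $\alpha_k=(f(x_k)-f(x_*))/|g_k|^2$. Its worst-case complexity is of order $\kappa$; see [8], which also studies how the method escapes from worst-case trajectories. Put $\tilde g_k=A^{1/2}(x_k-x_*)$. Then
$$\alpha_k=\frac12\,\frac{\tilde g_k^T\tilde g_k}{\tilde g_k^TA\tilde g_k},\qquad\tilde g_k^TA^{-1}\tilde g_k=|x_k-x_*|^2.$$
Thus $\tilde g_k$ obeys (2) with $\theta_k=\frac12$, and a doubled Polyak step corresponds to $\theta_k=1$.

**Corollary 8.1.** *Let $A$ and $\ell$ be as in Theorem 6.2, and let $\tilde g_0$ have a fixed density. Take $m=2\lceil\kappa^{(1-\nu)/2}\ell\rceil$ doubled Polyak steps, or none if $H$ has two distinct eigenvalues, followed by ordinary Polyak steps. The first $k$ with $|x_k-x_*|\le e^{-\ell}|x_0-x_*|$ satisfies*
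$$\frac k{\sqrt\kappa\,\ell}\to\frac1{2-\sqrt2}\quad\text{in probability}.$$

*Proof.* Apply Theorem 6.2 to $\tilde g_k$. ∎

**8.2. Minimal residual steps.** For $\alpha_k=\theta_k\,g_k^TAg_k/|Ag_k|^2$, the vector $\tilde g_k=A^{1/2}g_k$ obeys (2). Theorems 5.1, 6.2, and 7.1 then hold with $\tilde g_0$ in place of $g_0$ and with $|g_k|$ as the error.

## 9. Concluding remarks

The slack $c<1$ in (1) can change the order of complexity of a line-search method. Once steepest descent zigzags on a quadratic, giving up an arbitrarily small fixed part of each decrease replaces $\kappa$ by $\sqrt\kappa$, for most starts and for tolerances down to $\exp(-\kappa^\gamma)$. The shortened steps use no momentum, random numbers, or eigenvalue estimates. This explains an observed behavior but does not make the method the fastest available: in fixed dimension conjugate gradients terminate, and step-size rules with memory can converge superlinearly [6].

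Three limitations remain.

1. The analysis assumes exact arithmetic, since the intermediate components must be exponentially small.
2. The convergence in Theorem 6.2 is not claimed to be uniform in $H$, although Theorem 5.1 is uniform in the spectrum.
3. For three or more distinct eigenvalues, we have not shown that the initial exact steps can be omitted for a general start. In the limiting planar dynamics the intermediate components have mean logarithmic growth rate zero, so this would require an analysis away from the plane.
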